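# A Short Proof of Global Convergence for Derivative-Free Trust Region Algorithms with Fully Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Wild and Shoemaker's convergence theorem for derivative-free trust region algorithms. The objective is bounded and has a Lipschitz gradient on a relaxed level set, and the models have bounded Hessians and can be made fully linear. A one-step induction shows that the gradient norm, truncated at the criticality threshold, never exceeds a fixed multiple of the current radius. A telescoping sum then shows that the whole gradient sequence tends to zero, unless the criticality test stalls at a critical point. Acceptance by simple decrease is allowed. We take the trust region norms to be uniformly equivalent and use the criticality test of Conn, Scheinberg, and Vicente, which never enlarges the radius. Examples show that the theorem is false without either provision.

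## 1 Introduction

This paper concerns trust region algorithms that address the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

with function values alone. The main theorem of Wild and Shoemaker [13, Theorem 3.2] states that $\nabla f(x_k)\to0$ when the framework of Conn, Scheinberg, and Vicente [5] is run with fully linear models that need not be quadratic. It underlies the convergence theory of the radial basis function (RBF) algorithm ORBIT [12]. The theorem allows steps to be accepted on simple decrease, a setting in which the same conclusion can fail for classical trust region methods [14].

The proof in [13] refers to a chain of lemmas from [5], adapted in [11]. That chain treats finitely many successful iterations separately and shows that the radii vanish. It then finds a subsequence of vanishing model gradients and transfers this property to the true gradients. A final argument by contradiction, on stretches of iterations between large and small gradients, passes from the subsequence to the full sequence.

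Our proof rests instead on the inequality

$$\min\{\epsilon,\|\nabla f(x_k)\|\}\le C\Delta_k\qquad\text{for every }k, \tag{1.2}$$

where $\Delta_k$ is the radius and $\epsilon$ is the criticality threshold. A step changes the gradient by $O(\Delta_k)$, while a step taken with a radius that is small relative to the gradient multiplies the radius by $\gamma_1>1$. For large $C$ the second effect outweighs the first, so (1.2) passes from each iteration to the next. No lower-limit result, transfer lemma, or argument by contradiction is needed, and the number of successful iterations plays no role.

Two of our three lemmas are standard in substance. That a small radius forces success is classical [4, 5]. Our version is close to that of Chaudhry and Scheinberg [2, Lemmas 2.4 and 2.11], who also note that gradient accuracy at the center suffices. The potential $f+\omega\Delta^2$ and the summability of squared radii appear in [3] and [7], respectively, among other places.

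Our contribution is the induction for (1.2), which we have not found in earlier work. The usual lower bound on the radius involves the smallest gradient seen so far (see [9]) and therefore yields only a lower limit. Bounds involving the current gradient are known when the radius is defined as a multiple of the exact gradient norm [10, Section 3.2], or when every iteration has well-spread sample points [1], [6, Lemma 5]. Neither holds here. The closest argument is that of Demirci, Sabug, Fasel, and Kerrigan [6, Theorem 2] for a different algorithm; see also [8] for direct search. They prove convergence along the radius-reducing iterations, look ahead from each index to the next such iteration, and sum the intervening steps as a geometric series. Our induction uses the same geometric growth but compares only consecutive iterates.

In Section 2 we fix notation. In Section 3 we state the algorithm and prove the theorem. We also show that two provisions not written in [13] are necessary: a cap in the criticality test, present in [5], and two-sided equivalence of the norms, automatic for a fixed norm. In Section 4, which the main proof does not use, we check the model assumptions for RBFs.

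## 2 Interpolation Models

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_k$ for the trust region norm at iteration $k$. We assume that, for some $c\ge1$,

$$c^{-1}\|s\|_k\le\|s\|\le c\|s\|_k\qquad\text{for all }s\text{ and }k. \tag{2.1}$$

This holds for any finite family of norms and for the family of all $p$-norms. Balls about the iterate $x_k$ are denoted by $\mathcal B_k(\Delta)=\{x:\|x-x_k\|_k\le\Delta\}$.

### 2.2 Fully Linear Models

**Definition 2.1.** *Fix $\kappa_f,\kappa_g>0$. A continuously differentiable model $m$ is* fully linear *on $\mathcal B_k(\Delta)$ if, at every $x$ in this ball,*

$$|f(x)-m(x)|\le\kappa_f\Delta^2\qquad\text{and}\qquad\|\nabla f(x)-\nabla m(x)\|\le\kappa_g\Delta. \tag{2.2}$$

The convergence proof uses only the second inequality, and only at $x=x_k$.

## 3 Derivative-Free Trust Region Methods

### 3.1 The Algorithm

The parameters satisfy $0\le\eta_0<\eta_1<1$, $0<\gamma_0<1<\gamma_1$, $0<\beta<\mu$, $\epsilon>0$, and $\alpha,\kappa_d\in(0,1)$. We distinguish the radius $D_k$ that iteration $k$ receives from the radius $\Delta_k$ that it uses for its step, and we take $0<D_0\le\Delta_{\max}$. The relaxed level set is

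$$\mathcal L(x_0)=\{y:\|y-x\|_k\le\Delta_{\max}\text{ for some }k\text{ and some }x\text{ with }f(x)\le f(x_0)\}.$$

The assumptions on the function and the models are those of [13].

**(AF)** The function $f$ is continuously differentiable on an open set containing $\mathcal L(x_0)$. On $\mathcal L(x_0)$ it is bounded and its gradient has Lipschitz constant $L$.

**(AM)** Each model $m_k$ is twice continuously differentiable on its trust region, where $\|\nabla^2m_k\|\le\kappa_H$ for a fixed $\kappa_H>0$. A finite procedure makes the model fully linear and verifies that it is.

Below, $g_k=\nabla m_k(x_k)$ always refers to the current model, and a model counts as fully linear once it has been verified to be so.

---

**Algorithm 1** (iteration $k$).

**1.1. Criticality test.** Set $\Delta_k=D_k$. If $\|g_k\|\le\epsilon$, and either $m_k$ is not fully linear on $\mathcal B_k(D_k)$ or $D_k>\mu\|g_k\|$, run the following loop. For $r=D_k,\alpha D_k,\alpha^2D_k,\dots$, make $m_k$ fully linear on $\mathcal B_k(r)$, stopping as soon as $r\le\mu\|g_k\|$. On leaving the loop, set

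$$\Delta_k=\min\bigl\{D_k,\ \max\{r,\beta\|g_k\|\}\bigr\}. \tag{3.1}$$

Call $m_k$ *certified* if it is fully linear on $\mathcal B_k(\Delta_k)$ or was returned by the loop.

**1.2. Step.** Find $s_k$ with $\|s_k\|_k\le\Delta_k$ and

$$\delta_k:=m_k(x_k)-m_k(x_k+s_k)\ge\frac{\kappa_d}{2}\|g_k\|\min\left\{\frac{\|g_k\|}{\kappa_H},\frac{\|g_k\|}{\|g_k\|_k}\Delta_k\right\}. \tag{3.2}$$

**1.3. Ratio.** Compute $\rho_k=(f(x_k)-f(x_k+s_k))/\delta_k$.

**1.4. Update.** The iteration is of one of three types.

- *Successful* ($\rho_k\ge\eta_1$). Set $x_{k+1}=x_k+s_k$. Set $D_{k+1}=\min\{\gamma_1\Delta_k,\Delta_{\max}\}$ if $\Delta_k<\beta\|g_k\|$, and $D_{k+1}=\Delta_k$ otherwise.
- *Reducing* ($\rho_k<\eta_1$, $m_k$ certified). Set $D_{k+1}=\gamma_0\Delta_k$. Set $x_{k+1}=x_k+s_k$ if $\rho_k>\eta_0$, and $x_{k+1}=x_k$ otherwise.
- *Model-improving* ($\rho_k<\eta_1$, $m_k$ not certified). Set $x_{k+1}=x_k$ and $D_{k+1}=\Delta_k$.

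**1.5. Next model.** After a model-improving iteration, obtain $m_{k+1}$ by advancing the procedure in (AM). Otherwise form any $m_{k+1}$ allowed by (AM).

---

A model-improving iteration has not entered the loop, so it changes neither the center nor the radius. By (AM), every run of consecutive model-improving iterations is finite.

### 3.2 Global Convergence

We assume (2.1), (AF), and (AM) throughout this subsection and write

$$G_k=\min\{\epsilon,\|\nabla f(x_k)\|\}.$$

The values $f(x_k)$ never increase and $\Delta_k\le D_k\le\Delta_{\max}$, so every trust region lies in $\mathcal L(x_0)$.

We first record what Step 1.1 provides. If the loop rejects a radius $r$, then $\|g_k\|<r/\mu$, and (2.2) gives

$$\|\nabla f(x_k)\|\le(\kappa_g+1/\mu)\,r. \tag{3.3}$$

Hence the loop can be infinite only if $\nabla f(x_k)=0$. Until Theorem 3.4, we suppose that it always terminates. Its final radius satisfies $r\le\Delta_k$, and so

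$$\|\nabla f(x_k)-g_k\|\le\kappa_g\Delta_k\qquad\text{whenever }m_k\text{ is certified}. \tag{3.4}$$

Since $\beta<\mu$, Step 1.1 ends either with $\|g_k\|>\epsilon$, or with a certified model and $\Delta_k\le\mu\|g_k\|$. In both cases,

$$G_k\le\|g_k\|+\kappa_g\Delta_k\qquad\text{and}\qquad\Delta_k\le\nu\|g_k\|, \tag{3.5}$$

where $\nu=\max\{\mu,\Delta_{\max}/\epsilon\}$. With $a=\frac{\kappa_d}{2}\min\{\frac1{\nu\kappa_H},\frac1c\}$, condition (3.2) therefore gives

$$\delta_k\ge a\|g_k\|\Delta_k\ge(a/\nu)\Delta_k^2. \tag{3.6}$$

The first lemma says that a radius that is small relative to the gradient must grow whenever the iterate moves. Set

$$b=c\kappa_g+\frac{c^2}{2}(L+\kappa_H),\qquad K=\kappa_g+\max\left\{\frac1\beta,\ \frac{b}{a(1-\eta_1)},\ \frac{\gamma_1\epsilon}{\Delta_{\max}}\right\}.$$

**Lemma 3.1.** *If $G_k>K\Delta_k$, then iteration $k$ is model-improving or $D_{k+1}=\gamma_1\Delta_k$.*

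*Proof.* By (3.5), $\|g_k\|>(K-\kappa_g)\Delta_k$. If $m_k$ is certified, Taylor expansion of $f-m_k$ about $x_k$, followed by (3.4) and (3.6), gives

$$
\begin{aligned}
(1-\rho_k)\delta_k&=(f-m_k)(x_k+s_k)-(f-m_k)(x_k)\\
&\le\|\nabla f(x_k)-g_k\|\,\|s_k\|+\tfrac12(L+\kappa_H)\|s_k\|^2\\
&\le b\Delta_k^2\le(1-\eta_1)a\|g_k\|\Delta_k\le(1-\eta_1)\delta_k,
\end{aligned}
$$

so $\rho_k\ge\eta_1$. Thus the iteration is either model-improving or successful. In the latter case $D_{k+1}=\gamma_1\Delta_k$, because $\Delta_k<\beta\|g_k\|$ and $\gamma_1\Delta_k<\gamma_1\epsilon/K\le\Delta_{\max}$. □

We can now prove (1.2), with

$$C=\max\left\{\frac{\epsilon}{D_0},\ \frac K\alpha,\ \frac{K+cL}{\gamma_0},\ \frac{cL}{\gamma_1-1}\right\}.$$

**Lemma 3.2.** *For every $k$, $G_k\le C\Delta_k$.*

*Proof.* Since $G_0\le\epsilon\le CD_0$, it suffices to show that

$$G_k\le CD_k\quad\Longrightarrow\quad G_k\le C\Delta_k\quad\Longrightarrow\quad G_{k+1}\le CD_{k+1}.$$

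The first implication is trivial unless $\Delta_k<D_k$. In that case the loop stopped at some $r\le\Delta_k$ after rejecting $r/\alpha$. Since $\kappa_g+1/\mu\le K$, (3.3) gives $G_k\le Kr/\alpha\le C\Delta_k$.

The second implication is trivial for a model-improving iteration. For any other iteration we use the Lipschitz bound $G_{k+1}\le G_k+cL\Delta_k$. If $G_k\le K\Delta_k$, then

$$G_{k+1}\le(K+cL)\Delta_k\le C\gamma_0\Delta_k\le CD_{k+1}.$$

If $G_k>K\Delta_k$, then Lemma 3.1 gives

$$G_{k+1}\le(C+cL)\Delta_k\le C\gamma_1\Delta_k=CD_{k+1}.\qquad\square$$

It remains to sum the radii. Let $\mathcal N$ be the set of iterations that are successful or reducing.

**Lemma 3.3.** $\sum_{k\in\mathcal N}\Delta_k^2<\infty$.

*Proof.* Let $V_k=f(x_k)+\omega D_k^2$ with $\omega=\eta_1a/(\nu\gamma_1^2)$. Since $\Delta_k\le D_k$,

$$V_k-V_{k+1}\ge f(x_k)-f(x_{k+1})+\omega(\Delta_k^2-D_{k+1}^2).$$

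The right side is zero for a model-improving iteration and at least $\omega(1-\gamma_0^2)\Delta_k^2$ for a reducing one. For a successful iteration it is at least $\omega\Delta_k^2$, because (3.6) gives

$$f(x_k)-f(x_{k+1})\ge\eta_1\delta_k\ge\omega\gamma_1^2\Delta_k^2\ge\omega D_{k+1}^2.$$

Summing over $k$ yields $\omega(1-\gamma_0^2)\sum_{k\in\mathcal N}\Delta_k^2\le V_0-\inf_{\mathcal L(x_0)}f$. □

**Theorem 3.4.** *Assume (2.1), (AF), and (AM). Either the loop in Step 1.1 is infinite at some $x_k$, in which case $\nabla f(x_k)=0$, or Algorithm 1 generates an infinite sequence with $\sum_{k\in\mathcal N}G_k^2<\infty$ and*

$$\lim_{k\to\infty}\nabla f(x_k)=0.$$

*Proof.* The first alternative follows from (3.3). Otherwise, Lemmas 3.2 and 3.3 give $\sum_{k\in\mathcal N}G_k^2<\infty$. Runs of model-improving iterations are finite and leave the iterate fixed, so each $x_k$ equals $x_j$ for some $j\in\mathcal N$ with $j\ge k$. Hence $G_k\to0$, and therefore $\nabla f(x_k)\to0$. □

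The summability is more than [13] asserts. It shows that, over the entire run, only $O(\tau^{-2})$ iterations in $\mathcal N$ have $\|\nabla f(x_k)\|\ge\tau$, for $0<\tau\le\epsilon$.

### 3.3 Remarks on the Formulation

Our statement differs from the text of [13] in three details.

**The cap in (3.1).** The algorithm in [13] is attributed to [5], but its criticality update is printed as $\Delta_k=\max\{r,\beta\|g_k\|\}$, without the minimum with $D_k$ used in [5]. The two updates agree unless the printed one enlarges the radius. If enlargement is allowed, the theorem is false.

To see this, let $f(x)=x^2/2$ on $\mathbb R$ and $x_0=1$. Let $\ell_h$ be the linear interpolant of $f$ at $1$ and $1+h$, where $h>0$. Its slope is $1+h/2$, and its error at $1+s$ is $s(s-h)/2$. With $\kappa_f=1$ and $\kappa_g=3/2$, it is fully linear on $[1-r,1+r]$ exactly when $h\le r$. Let the procedure in (AM) return $\ell_r$ for radius $r$, and take

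$$m_0=\ell_4,\quad D_0=2,\quad\Delta_{\max}=4,\quad\beta=2,\quad\mu=\epsilon=3,\quad\gamma_0=\tfrac12.$$

The loop is entered and stops at $r=2$ with the model $\ell_2$, whose slope is $2$. The uncapped update gives $\Delta_0=4$. The model minimizer $s_0=-4$ increases $f$, and $\ell_2$ is fully linear on this trust region, so $x_1=1$ and $D_1=2$. Choosing $m_1=\ell_4$ restores the initial state. Thus (AF) and (AM) hold, yet $f'(x_k)=1$ for all $k$.

**The norms.** Only the right-hand inequality in (2.1) is displayed in [13]. If the norm varies with $k$, the left-hand one cannot be dropped. Take the same $f$ and $x_0$, with $m_k=f$, $\Delta_{\max}=1$, and $\|s\|_k=2^{k+2}|s|$. The steps have total length at most $1/2$, so $f'(x_k)\ge1/2$ for all $k$.

**Certified models.** As in [5], a model returned by the loop is treated as fully linear in Step 1.4 even if $\Delta_k>r$. This agrees with Definition 2.1 once the constants are taken large enough, as they are in [5]. Indeed, suppose that $\kappa_g\ge c(L+\kappa_H)$ and $\kappa_f\ge c\kappa_g/2$, and put $e=f-m_k$. For $\|u\|_k=1$ and $r\le t\le\Delta_k$,

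$$\|\nabla e(x_k+tu)\|\le\kappa_gr+c(L+\kappa_H)(t-r)\le\kappa_gt.$$

Integration then gives $|e(x_k+tu)|\le\kappa_fr^2+c\kappa_g(t^2-r^2)/2\le\kappa_ft^2$. The proof in Section 3.2 needs neither this calculation nor any restriction on $\kappa_f$ and $\kappa_g$.

## 4 Radial Basis Functions and ORBIT

For completeness, we verify the model bounds for the RBFs considered in [13]. Let $\phi\in C^2[0,\infty)$ satisfy $\phi'(0)=0$ and be conditionally positive definite of order at most two. Let $\mathcal Y=\{y_1=0,y_2,\dots\}$ be a finite set containing $n+1$ affinely independent points. The model is

$$m_k(x_k+s)=\sum_j\lambda_j\phi(\|s-y_j\|)+P(s),\qquad P\text{ affine}.$$

Put $\Phi_{ij}=\phi(\|y_i-y_j\|)$, and let the columns of $Z$ be an orthonormal basis of $\{\lambda:\sum_j\lambda_j=0,\ \sum_j\lambda_jy_j=0\}$. Conditional positive definiteness makes $A=Z^T\Phi Z$ positive definite. The RBF interpolant of the values $\mathbf f=(f(x_k+y_j))_j$ has $\lambda=ZA^{-1}Z^T\mathbf f$, with $\lambda=0$ if $|\mathcal Y|=n+1$.

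The pivot tests of ORBIT [13, Algorithms 2 and 3] impose conditions of the following form, with fixed positive constants and $R\ge c\Delta_{\max}$.

**(R1)** Every model has $|\mathcal Y|\le p_{\max}$, $\|y_j\|\le R$, and $x_k+\mathcal Y\subset\mathcal L(x_0)$. The diagonal entries of the Cholesky factor of $A$ are at least $\theta$.

**(R2)** A model is declared fully linear on $\mathcal B_k(\Delta)$ when $n$ points of $\mathcal Y$, each of length at most $\sigma\Delta$, form a matrix $Y$ with $|\det(Y/\Delta)|\ge\theta'$.

**Proposition 4.1.** *Assume (2.1), (AF), and (R1), with $\phi$ as above and $f(x_k)\le f(x_0)$. Then the models are twice continuously differentiable, with Hessians uniformly bounded for $\|s\|\le R$. Moreover, there are fixed $\kappa_f,\kappa_g$ such that every model passing (R2) with $\Delta\le\Delta_{\max}$ is fully linear on $\mathcal B_k(\Delta)$.*

*Proof.* All bounds below are uniform in $k$, $\mathcal Y$, and $\Delta$. The singular values of an invertible $q\times q$ matrix $M$ have product $|\det M|$, so

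$$\|M^{-1}\|\le\|M\|^{q-1}/|\det M|. \tag{4.1}$$

The matrix $A$ has order $q\le p_{\max}$, norm at most $p_{\max}\max_{[0,2R]}|\phi|$, and determinant at least $\theta^{2q}$. Hence $A^{-1}$ is bounded, and by (AF) so is $\lambda$.

At $s=tu$, with $t>0$ and $\|u\|=1$, the function $\phi(\|s\|)$ has gradient $\phi'(t)u$ and Hessian

$$\phi''(t)uu^T+\frac{\phi'(t)}{t}(I-uu^T).$$

Since $\phi'(0)=0$, these tend to $0$ and $\phi''(0)I$ as $t\to0$, and the Hessian has norm at most $\max_{[0,t]}|\phi''|$. This proves the first claim.

Next, $f(x_k+y)-f(x_k)-\nabla f(x_k)^Ty=O(\|y\|^2)$ whenever $x_k+y\in\mathcal L(x_0)$. For $\|y\|\le\Delta_{\max}/c$ this is Taylor's bound. Applying it to a vector of that length along the gradient shows that $\nabla f(x_k)$ is bounded, because $f$ is. The estimate for longer $y$ follows from these two bounds.

Thus $e=f-m_k$, which vanishes at $x_k$, satisfies

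$$e(x_k+y)=\nabla e(x_k)^Ty+O(\|y\|^2)\qquad\text{if }\|y\|\le R\text{ and }x_k+y\in\mathcal L(x_0). \tag{4.2}$$

Interpolation at the points in (R2) gives $Y^T\nabla e(x_k)=O(\Delta^2)$, and (4.1) applied to $Y/\Delta$ gives $\|Y^{-1}\|=O(1/\Delta)$. Hence $\nabla e(x_k)=O(\Delta)$. The two bounds in (2.2) now follow from (4.2) and the Lipschitz continuity of $\nabla e$ on $\mathcal B_k(\Delta)$. □

Consequently, Theorem 3.4 applies to Algorithm 1 with these models and any improvement procedure that passes (R2) in finitely many steps. ORBIT's procedure does so by sampling at most $n$ further points, in directions orthogonal to those already accepted [12].

## 5 Conclusions and Perspectives

Under (2.1), (AF), and (AM), the radius in Algorithm 1 controls the truncated gradient norm at every iteration, whether or not the current model is accurate. Convergence of the full gradient sequence then follows from the same telescoping sum that drives the radii down. Steps accepted on simple decrease need no special treatment, since the induction uses only their length.

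The induction depends on $\gamma_1>1$ and on the Lipschitz continuity of $\nabla f$. It would be of interest to know whether a similar bound on a second-order criticality measure shortens the analysis of fully quadratic models.
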